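# Sharp Lower Bounds on the Cost of Small Jumps in Backgammon Money Games

Claude

*Autonomous unpublished manuscript*

## Abstract

Higgins's jump model corrects the live cube take point using one statistic of the jumps in win probability: their mean absolute size $\alpha$, the "jump volatility". I determine how much that statistic can say, to first order in the jump size, for bounded symmetric jumps with a density.

The correction is governed by a "jump cost" $\kappa$. For independent, identically distributed jumps and no gammons, with $\alpha$ and the standard deviation $\sigma$ both prescribed, $\kappa$ takes every value above $\sigma^2/(4\alpha)$ and none below. So no formula in $\alpha$ and $\sigma$ gives the correction to within a constant factor.

The ratio $\beta=\mathbb E|J|^3/\mathbb EJ^2$ does. In the same setting $\beta/6\le\kappa\le4\beta/15$. With gammons the lower bound becomes $\beta/(12W-6)$, where $W$ is the average value of a win, and this is sharp for every $W$. Bounds of the same order hold when the jump distribution follows a finite Markov chain that the players observe, even if it reveals the approximate sizes of future jumps.

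## 1. The take point under small jumps

*Background*

Keeler and Spencer [1] treated the cubeless probability of winning, $P$, as a continuous process. Janowski [2] included gammons through the average sizes $W,L\ge1$ of a win and a loss. In this live cube limit the take and cash points are

$$TP_0=\frac{L-\frac12}{B},\qquad CP_0=\frac{L+1}{B},\qquad B=W+L+\tfrac12 .$$

Ju et al. [3] extended the continuous gammonless model to other cubes and to a limited number of doubles.

A real player cannot double exactly at the cash point. Zadeh and Kobliska [4] allowed for this with an effective doubling number and simulation, and Janowski with a cube life index. Higgins [5] derived a correction from a model in which $P$ makes symmetric random jumps. His closed form take point depends on the jumps only through their mean absolute size. After comparing Gaussian and double-exponential jumps numerically, he concluded that other features of the distribution hardly matter. He also proposed improving cube decisions by computing the local volatility of each position.

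This paper asks how accurate any formula in the jump volatility can be, and how much of the loss from jumps can be recovered by knowing the local volatility.

Corrections of this kind are known to involve the overshoot of a random walk. Dupuis and Wang [6], for example, express the loss from stopping a diffusion at discrete times through two moments of the Gaussian overshoot. They assume smooth fit, and the loss is then of second order in the step size. The doubling payoff has a corner at the cash point, so here the loss is of first order. My concern is its range over all jump distributions, for which I know of no earlier bounds.

*The model*

To represent local volatility, give each position a **type** $\xi_n$. The types form a finite irreducible Markov chain. Given the types, the jumps $J_n$ are independent, and the distribution of $J_n$ depends only on $\xi_n$. **Throughout, each jump distribution is symmetric, has bounded support and has a density.** The win probability moves by

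$$P_{n+1}=P_n+\operatorname{sgn}(J_n)\min(\varepsilon|J_n|,\;P_n,\;1-P_n),$$

where $\varepsilon$ sets the scale. The minimum acts only near the ends of $[0,1]$. It replaces Higgins's extrapolation of equities beyond that interval.

Both players see $(P_n,\xi_n)$. Let $K_\varepsilon$ denote expectation over one step. Higgins's equations for the equity with the cube owned and the cube unavailable are

$$E_O=K_\varepsilon\max\bigl(E_O,\min(2E_U,1)\bigr),\qquad E_U=K_\varepsilon\min\bigl(E_U,\max(2E_O,-1)\bigr),\tag{1}$$

with the values $-L$ at $P=0$ and $W$ at $P=1$. Monotone iteration gives a measurable solution with values in $[-L,W]$. The results below apply to every such solution.

A single type gives a **constant jump distribution**. In general, let $J$ be a jump from the stationary chain and write

$$\alpha=\mathbb E|J|,\qquad \sigma^2=\mathbb EJ^2,\qquad \beta=\frac{\mathbb E|J|^3}{\mathbb EJ^2}.$$

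The jump volatility of the game is $\varepsilon\alpha$. Also put

$$\theta=\frac1{2W-1},\qquad r_W=\frac{W-\frac12}{W+1},\qquad r_L=\frac{L-\frac12}{L+1}.$$

Without gammons, $\theta=1$.

*The jump cost*

Appendix 1 defines a number $\kappa(W)$, the **jump cost**, which depends only on $W$ and the jump process. Far below the cash point $CP$, the cube owner has, to first order, the equity of a player in a continuous game who must reach $CP+\varepsilon\kappa(W)$ to cash. This is in the spirit of the effective doubling number of [4].

**Theorem 1.** *Fix $W,L\ge1$ and the jump process. As $\varepsilon\to0$, the take point is*

$$TP=TP_0+\varepsilon\,\frac{r_L\bigl(\kappa(W)-r_W\,\kappa(L)\bigr)}{1-r_Wr_L}+o(\varepsilon).$$

*That is, outside an interval of length $o(\varepsilon)$ about this value, $E_O<-\frac12$ to the left and $E_O>-\frac12$ to the right, for every type. If $W=L$, then*

$$TP=TP_0\bigl(1+\varepsilon\kappa(W)\bigr)+o(\varepsilon).\tag{2}$$

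The main results are bounds on $\kappa$.

## 2. Bounding the jump cost

*What the jump volatility determines*

**Theorem 2.** *Fix $0<\alpha<\sigma$, and consider all constant jump distributions with these two statistics. Then*

$$\kappa(1)\ \ge\ \frac{\sigma^2}{4\alpha},$$

*and every value greater than $\sigma^2/(4\alpha)$ occurs. For every $W\ge1$, $\kappa(W)$ is at least $\theta\sigma^2/(4\alpha)$ and is unbounded above.*

Given only the jump volatility, the best possible statement about a constant distribution without gammons is therefore

$$TP\ \ge\ \frac15+\frac{\varepsilon\alpha}{20}+o(\varepsilon).$$

The coefficient $1/20$ is approached by jumps of nearly fixed size.

There is a simple reason to expect no upper bound. Inserting turns on which almost nothing happens lowers $\alpha$ and leaves the game nearly unchanged. The lower bound is the harder part. It rests on an inequality for decreasing densities, Lemma 3 in Appendix 2.

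*A statistic that does control the cost*

**Theorem 3.** *For every constant jump distribution and every $W\ge1$,*

$$\frac{\theta\beta}{6}\ \le\ \kappa(W)\ \le\ \frac{4\beta}{15}.$$

*The lower constant is best possible for every $W$. For $W=1$ the upper constant cannot be reduced below $1/4$. Among finite products of powers of the moments $\mathbb E|J|^p$, $p>0$, only $\beta$ is within constant factors of $\kappa(W)$ for all such distributions.*

Without gammons, $\beta$ fixes the correction to the take point within a factor of $1.6$. It is the average jump size when each turn is weighted by its squared jump. It can be estimated from the same self-play data that Higgins used for the remote jump volatility.

*The value of local jump volatility*

A player who knows that the next jump will be small can afford to wait. The type may record this information. It may even list the sizes of the next million jumps, rounded to any accuracy, though not their signs. Volatile and quiet turns may also come in long runs.

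**Theorem 4.** *For every jump process of Section 1, with any finite number of types, and every $W\ge1$,*

$$\frac{\theta\beta}{12}\ \le\ \kappa(W)\ \le\ \frac{\beta}{3}.$$

For example, take independent, identically distributed jumps and no gammons. However many rounded future jump sizes are shown to the players, at least $\frac1{12}\big/\frac4{15}=\frac5{16}$ of the jump cost remains. Appendix 3 gives the proof.

## 3. Connection to the models of Higgins and Janowski

Janowski's take point with cube life index $x_J$ is $(L-\frac12)/(W+L+\frac12x_J)$. For $W=L$, equation (2) gives the implied index

$$x_J=1-(4W+1)\,\varepsilon\kappa(W)+o(\varepsilon).$$

The table lists first order coefficients for $W=L=1$ and constant jump distributions. The Gaussian and double-exponential distributions are cut off sufficiently far into their tails. The ranges are proved bounds, from Theorems 2 and 3 and the last paragraph of Appendix 2.

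| | $(TP-\frac15)/(\varepsilon\alpha)$ | $(1-x_J)/(\varepsilon\alpha)$ |
|---|---|---|
| Higgins's linear approximation | 0.125 | 3.125 |
| Infimum over distributions | 0.05 | 1.25 |
| Uniform | 0.066 to 0.080 | 1.66 to 2.00 |
| Gaussian | 0.078 to 0.107 | 1.96 to 2.67 |
| Double-exponential | 0.138 to 0.161 | 3.46 to 4.01 |
| Supremum over distributions | $\infty$ | $\infty$ |

The two distributions compared in [5] already have corrections that differ by more than a quarter. At a jump volatility of 8% the first order gap is under one percentage point, which is consistent with the small absolute differences observed there.

With gammons, even the sign of the correction can differ from that of the linear approximation, which always raises the take point. Take $W=2$ and $L=1$, so that $\theta=\frac13$ and $r_W=\frac12$. By Theorem 3 there are distributions with $\kappa(2)$ close to $\beta/18$, while $r_W\kappa(1)\ge\beta/12$. Theorem 1 then puts the take point *below* its live cube value. So the live cube equity is not always an upper bound in the jump model.

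## 4. Conclusions

For small jumps with a constant distribution, the jump volatility bounds the jump cost from below but not from above. Adding the variance improves the lower bound and still gives no upper bound. The ratio $\beta$ gives bounds on both sides, and continues to do so when the players know the local volatility.

All of these results are first order, and I give no error bound at a particular jump size. The types evolve independently of $P$ and of the directions of the jumps. I do not claim that the constants $4/15$, $1/12$ and $1/3$ are optimal, nor the factor $\theta$ in Theorem 2 when $W>1$.

## Appendix 1: from the game to the jump cost

*The problem near the cash point*

Let $M$ bound all the jumps. Let $K$ be the one-step operator of the free process $(S_n,\xi_n)$, where $S_{n+1}=S_n+J_n$. Types appear as subscripts when needed. Define

$$u^0(x)=\theta x_+,\qquad u^{n+1}=\min(|x|,Ku^n).$$

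These functions are 1-Lipschitz. They increase with $n$, because $u^0$ is convex and at most $|x|$. So they converge locally uniformly to a solution of $u=\min(|x|,Ku)$.

Put $z^n=u^n-\theta x_+$ and $z=u-\theta x_+$. Then

$$z^{n+1}=\min(\rho,\ \theta\gamma+Kz^n),\qquad z=\min(\rho,\ \theta\gamma+Kz),\tag{3}$$

where

$$\rho(x)=|x|-\theta x_+,\qquad \gamma_i(x)=(Kx_+)_i-x_+=\tfrac12\,\mathbb E\bigl[(|J_0|-|x|)_+\mid\xi_0=i\bigr].$$

Since $\rho\le M$ on $[-M,M]$ and $\gamma=0$ elsewhere, induction gives $0\le z\le M$. In particular $u=Ku$ for $x<-M$.

Let $(i,t,j)$ be distributed as $(\xi_0,|J_0|,\xi_1)$ in the stationary chain. Define the local average

$$\psi(x)=\sigma^{-2}\,\mathbb E\int(t-|v|)_+\,u_j(x+v)\,dv .$$

**Lemma 1.** *The function $\psi$ is convex, and is constant on $(-\infty,-M]$. Call this constant $\kappa(W)$. Then $u_i(x)\to\kappa(W)$ as $x\to-\infty$ for every type, and*

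$$\theta\kappa(1)\le\kappa(W)\le\kappa(1).\tag{4}$$

*Proof.* Since $i$ and $j$ have the same distribution,

$$\sigma^2\psi''(x)=\mathbb E\bigl[u_j(x+t)+u_j(x-t)-2u_j(x)\bigr]=2\,\mathbb E\bigl[(Ku-u)_i(x)\bigr].$$

This is nonnegative, and is zero for $x<-M$. On that half-line $\psi$ is linear and bounded, hence constant.

Any sequence of translates of $u$ towards $-\infty$ has a subsequence converging locally uniformly to a bounded Lipschitz function $\bar u$ with $\bar u=K\bar u$. Fix a type $l$. Stopping at the first return to $l$ gives $\bar u_l(x)=\mathbb E\bar u_l(x+X)$, where $X$ has a density.

The Choquet–Deny theorem [7] says that a bounded continuous solution of this equation has every point of the support of $X$ as a period. So $\bar u_l$ is constant. Stopping at the first visit to $l$ gives the same constant for the other types. The weights defining $\psi$ have total mass one, so this constant is $\kappa(W)$.

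Finally, by induction, the iterate $u^n$ for a given $\theta$ lies between $\theta$ times the iterate for $\theta=1$ and that iterate itself. This gives (4). ∎

*One player's problem*

For a bounded reward $G$, let $V[G]$ be the value of stopping $(P_n,\xi_n)$ optimally, with payoffs $-L$ and $W$ on absorption at 0 and 1. Absorption is certain, since a sufficiently long run of jumps towards the nearer end reaches it. So $V[G]$ is the unique bounded solution of $V=\max(G,K_\varepsilon V)$ with these boundary values. It is optimal to stop when $V=G$.

Let $\lambda_c$ be the line through $(c,\frac12)$ and $(1,W)$, and put $G_c=\min(2\lambda_c,1)$. Let $\Lambda_c$ be the piecewise linear function through $(0,-L)$, $(c,1)$ and $(1,W)$.

**Lemma 2.** *If $c\to CP_0$ as $\varepsilon\to0$, then $V[G_c]=\Lambda_c+O(\varepsilon)$ uniformly. Uniformly on compact subsets of $[0,CP_0)$,*

$$V[G_c](P)=-L+\frac{(L+1)P}{c+\varepsilon\kappa(W)}+o(\varepsilon).$$

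*Proof.* The two slopes of $\Lambda_c$ tend to $B$ and $(1-\theta)B$. The second is exactly zero if $W=1$. The slope of $2\lambda_c$ tends to $2B$. Thus $\Lambda_c$ is a concave majorant of $G_c$, and

$$D(x)=\frac{(\Lambda_c-V[G_c])(c+\varepsilon x)}{B\varepsilon}$$

is nonnegative. It vanishes at absorption and satisfies

$$D=\min(\rho_\varepsilon,\ \gamma_\varepsilon+K_\varepsilon D),\qquad \rho_\varepsilon=(1+o(1))\rho,\qquad\gamma_\varepsilon=(1+o(1))\theta\gamma,$$

with uniform $o(1)$ terms. In the variable $x$, the operator $K_\varepsilon$ equals $K$ except next to the two ends.

Stopping on first entering $[-M,M]$ shows that $D\le2M$ for small $\varepsilon$. This proves the first claim.

Next I show that $D\to z$ locally uniformly. Induction using (3) gives $D\ge(1-o(1))z^n$ on bounded sets for each fixed $n$, which is the lower bound.

For the upper bound, let $\tau$ be the first time that $z=\rho$. Let $T$ be the first time that $|S_n|>\delta/\varepsilon$, where $\delta=\frac12\min(CP_0,1-CP_0)$. By (3),

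$$\mathbb E_x\Bigl[z(S_{\tau\wedge T})+\theta\sum_{n<\tau\wedge T}\gamma(S_n)\Bigr]=z(x)\le M .$$

Since $K|x|-|x|=2\gamma$, it follows that $\mathbb E_x|S_{\tau\wedge T}|\le|x|+2M/\theta$. Hence $\Pr_x(T\le\tau)=O(\varepsilon)$ for bounded $x$. Continuing until $\tau\wedge T$ now gives

$$D(x)\le(1+o(1))z(x)+2M\,{\Pr}_x(T\le\tau)=z(x)+o(1).$$

For $x<-3M$ we have $D<\rho_\varepsilon$ and $\gamma_\varepsilon=0$, so $D=K_\varepsilon D$ there. Fix $N>3M$, start from $P<CP_0$, and run until absorption at $P=0$ or until $x\ge-N$. Because $P_n$ is a martingale, the second outcome has probability $P/c+O(\varepsilon)$. It leaves $x$ in $[-N,-N+M]$.

Let $\varepsilon\to0$ and then $N\to\infty$. Lemma 1 gives $D=\kappa(W)P/c+o(1)$ at the starting point. Since $(L+1)/c\to B$, this is the stated expansion. ∎

*Proof of Theorem 1*

The first equation of (1) says that $E_O=\mathcal O(E_U)$, where

$$\mathcal O(f)=K_\varepsilon V[\min(2f,1)].$$

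The map $\mathcal O$ is monotone and 2-Lipschitz in the supremum norm. Exchanging the players gives $E_U=\mathcal U(E_O)$, where $\mathcal U$ has the same properties.

**Step 1: convergence to the live cube.** This step adapts the recursion on the number of doubles in [3]. Let $\Gamma_s$ be the piecewise linear function through $(0,-L)$, $(s,-1)$ and $(1,W)$. On the ranges

$$\frac{L-1}{W+L}\le s\le\frac{L-\frac12}{W+L},\qquad \frac{L+\frac12}{W+L}\le c\le\frac{L+1}{W+L},$$

$\Gamma_s$ is convex and $\Lambda_c$ is concave. We have $\Gamma_s=\frac12$ at $c(s)=1-r_W(1-s)$, and $\Lambda_c=-\frac12$ at $s(c)=r_Lc$. These two maps are contractions from each range into the other, with fixed pair $(TP_0,CP_0)$.

The reward $\min(2\Gamma_s,1)$ lies below $\Lambda_{c(s)}$ and touches it at $c(s)$. Therefore

$$\mathcal O(\Gamma_s)=\Lambda_{c(s)}+O(\varepsilon).$$

The upper bound follows from concavity, and the lower bound from stopping on first coming within $\varepsilon M$ of $c(s)$. In the same way, $\mathcal U(\Lambda_c)=\Gamma_{s(c)}+O(\varepsilon)$.

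The cubeless equity $-L+(W+L)P$ belongs to both families. It lies above $E_U$ and below $E_O$, since the cube owner may decline ever to double. Apply the two maps alternately, $n$ times, to each of these inequalities. The accumulated error is $O(2^n\varepsilon)$. Letting $\varepsilon\to0$ and then $n\to\infty$ shows that $E_O\to\Lambda_{CP_0}$ and $E_U\to\Gamma_{TP_0}$ uniformly.

**Step 2: the first order term.** Define $s^*$ and $c^*$ by

$$s^*=r_L\bigl(c^*+\varepsilon\kappa(W)\bigr),\qquad 1-c^*=r_W\bigl(1-s^*+\varepsilon\kappa(L)\bigr).\tag{5}$$

Fix small disjoint closed intervals $I_T,I_C\subset(0,1)$ centered at $TP_0$ and $CP_0$. Let $e_C$ be the least $e\ge0$ such that

$$\lambda_{c^*+e}\le E_U\le\lambda_{c^*-e}\quad\text{on }I_C,\text{ for all types}.$$

Define $e_T$ likewise for $E_O$ on $I_T$, using the lines through $(0,-L)$ and $(s^*\pm e,-\frac12)$. Step 1 shows that $e_C,e_T\to0$.

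Consider the three rewards $G_{c^*+e_C}$, $\min(2E_U,1)$ and $G_{c^*-e_C}$, for small $\varepsilon$. They are in increasing order on $I_C$. To its right they all equal 1. To its left they stay a fixed distance below $\Lambda_{CP_0}$, while all three values tend to $\Lambda_{CP_0}$, so no optimal rule stops there. The three values are therefore in increasing order everywhere.

Since $K_\varepsilon$ preserves linear functions, Lemma 2 gives

$$e_T\le r_Le_C+o(\varepsilon).$$

Exchanging the players gives $e_C\le r_We_T+o(\varepsilon)$. As $r_Wr_L<1$, both errors are $o(\varepsilon)$. Outside $I_T$ the sign of $E_O+\frac12$ is given by Step 1. Solving (5) for $s^*$ completes the proof. ∎

## Appendix 2: constant jump distributions

*The overshoot*

I use two classical facts from Feller [8, Chapters XI, XII and XVIII]. Let $H$ be the first positive value of the walk started at 0.

- The overshoot above a distant level converges in distribution to a variable $R\in[0,M]$ with the nonincreasing density $g(x)=\Pr(H>x)/\mathbb EH$.
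- For symmetric jumps with a density, $1-\mathbb Ee^{i\omega J}=|1-\mathbb Ee^{i\omega H}|^2$ for real $\omega$. This is the Wiener–Hopf factorization.

They give $\mathbb EH=\sigma/\sqrt2$ and

$$\mathbb Ee^{i\omega R}=\frac{\mathbb Ee^{i\omega H}-1}{i\omega\,\mathbb EH},\qquad\bigl|\mathbb Ee^{i\omega R}\bigr|^2=\frac{2\,\mathbb E(1-\cos\omega J)}{\sigma^2\omega^2}.\tag{6}$$

Let $R'$ be an independent copy of $R$. Inverting (6), the density of $R-R'$ is

$$k(x)=\sigma^{-2}\,\mathbb E(|J|-|x|)_+ .$$

Hence

$$k\text{ is convex on }[0,\infty),\qquad k(0)=\frac\alpha{\sigma^2},\qquad\mathbb E|R-R'|=\frac\beta3.\tag{7}$$

These identities are direct consequences of the factorization. The value of $k(0)$ is equivalent to the known formula for the mean gap between the two highest points of a long walk; see Godrèche and Luck [9].

Now take $\theta=1$, so that $u(x)=x$ for $x\ge0$. As $u$ is 1-Lipschitz, the set where $u=|x|$ is a half-line $[-a^*,\infty)$.

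For $a\ge0$, let $\tau_a$ be the first time that $S_n\ge-a$. The process $u(S_{n\wedge\tau_a})$ is a bounded submartingale, so $u(x)\le\mathbb E_x|S_{\tau_a}|$. Equality holds for $a=a^*$. Letting $x\to-\infty$ gives

$$\kappa(1)=\min_{a\ge0}\mathbb E|R-a|=\mathbb E|R-m|,\tag{8}$$

where $m$ is the median of $R$.

*An inequality for decreasing densities*

**Lemma 3.** *Let $R$ be any bounded random variable with a bounded nonincreasing density $g$ on $[0,\infty)$. Let $m$ be its median, $k$ the density of $R-R'$, and $h=2\,\mathbb E|R-m|$. Then*

$$2\int_h^\infty k(x)\,dx+h\,k(h)\ \le\ \frac12 .$$

*Proof.* Call the left side $\Sigma$. It is invariant under scaling, so take $g$ right-continuous with $g(m)=1$. Decompose $g$ into layers:

$$g(x)=\int\mathbf 1\{x<m+b\}\,\nu(db)\qquad(x\ge0),$$

where $\nu$ is a positive measure on $(-m,\infty)$. Its restriction to $(0,\infty)$ is a probability measure. Let $Y$ and $Y'$ be independent with that distribution. Then

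$$\mathbb EY=\tfrac12,\qquad \mathbb EY^2=2\,\mathbb E(R-m)_+,\qquad\int(m+b)\,d\nu=1,\qquad\int(m+b)^2d\nu=2\,\mathbb ER.\tag{9}$$

First, $d=h-m$ is nonnegative. Indeed, $2\,\mathbb E(m-R)_+\ge m/2$ because $g$ is nonincreasing. Also $m\le\frac12$ because $g\ge1$ on $[0,m]$, and so $2\,\mathbb E(R-m)_+=\mathbb EY^2\ge\frac14\ge m/2$.

Put $q(v)=v_+(v+h)$, so that $q'(v)=(2v+h)\mathbf 1\{v>0\}$. For $x\ge0$ we have $x+h\ge m$, and therefore

$$2\Pr(R>x+h)+h\,g(x+h)=\mathbb E\,q'(Y-x-d).$$

The integral of the left side against $g$ is $\Sigma$. Integrating one layer at a time,

$$\Sigma=\mathbb E\int\bigl[q(Y-d)-q(Y-b-h)\bigr]\,\nu(db).$$

If $Y<d$ the bracket is zero. If $Y\ge d$ it equals

$$(m+b)(2Y+m-b-h)+(b-Y)(h+b-Y)_+ .$$

By (9), the first term integrates to

$$2Y-h-2(\mathbb ER-m)=2Y-2\,\mathbb EY'^2=\mathbb E[4YY'-2Y'^2\mid Y].$$

The second term is nonpositive for $b\le0$. Discarding it on that range leaves $\Sigma\le\mathbb E\,\Theta(Y,Y')$, where

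$$\Theta(y,y')=\mathbf 1\{y\ge d\}\bigl[4yy'-2y'^2+(y'-y)(h+y'-y)_+\bigr].$$

I claim that

$$\Theta(y,y')+\Theta(y',y)\le4yy'\qquad\text{for }y\ge y'\ge0 .$$

Put $r=y-y'$. There are three cases.

- If $y<d$, the left side is zero.
- If $y'<d\le y$, it is $4yy'-2y'^2-r(h-r)_+\le4yy'$.
- If $d\le y'$, it is $4yy'-2r^2+r(h+r)-r(h-r)_+$. This is at most $4yy'$ because $(h-r)_+\ge h-r$.

Taking expectations gives $\Sigma\le2\,\mathbb EYY'=\frac12$. ∎

*Proof of Theorem 2*

**The lower bound.** Let $h=2\kappa(1)$. The convexity in (7) gives $2\int_0^hk\le h\,k(0)+h\,k(h)$. By (8) and Lemma 3,

$$1=2\int_0^hk+2\int_h^\infty k\ \le\ h\,k(0)+\frac12 .$$

So $\kappa(1)\ge1/(4k(0))=\sigma^2/(4\alpha)$. The bound for general $W$ follows from (4).

**Continuity.** Suppose that uniformly bounded jumps $J^{(n)}$ converge in distribution to $J$. If $J$ has a density, let $X$ be its limiting overshoot. If instead $|J|$ takes only the values $0$ and $\ell>0$, let $X$ be uniform on $[0,\ell]$. I claim that in both cases the costs $\kappa(1)$ converge to $\min_a\mathbb E|X-a|$.

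Let $\phi$ be the characteristic function of a subsequential limit of the overshoots, and let $\phi_X$ be that of $X$. Both are entire functions of exponential type. By (6) they have the same modulus on the real line. So they have the same real zeros, and

$$\phi(\omega)\phi(-\omega)=\phi_X(\omega)\phi_X(-\omega)\quad\text{for all complex }\omega .$$

In the open upper half-plane $|\mathbb Ee^{i\omega H}|<1$, so the characteristic function of an overshoot has no zeros there. The same holds for the uniform distribution, and for $\phi$ by Hurwitz's theorem. Hence $\phi$ and $\phi_X$ have the same zeros, with multiplicity.

Hadamard's factorization theorem now gives $\phi(\omega)=e^{iv\omega}\phi_X(\omega)$ for some real $v$. The limit is a translate of $X$, and (8) proves the claim.

**The range.** Any sequence of distributions whose first two absolute moments tend to $(\alpha,\sigma^2)$ can be adjusted to have exactly these moments. To do so, fix three admissible distributions whose moment pairs form a triangle around $(\alpha,\sigma^2)$, and mix in proportions of them that tend to zero.

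Apply this first to smoothed versions of the distribution with mass $\alpha^2/(2\sigma^2)$ at each of $\pm\ell$, where $\ell=\sigma^2/\alpha$, and the remaining mass at 0. By continuity, $\kappa(1)\to\ell/4=\sigma^2/(4\alpha)$.

Next take one distribution with the required moments, mix in the uniform distribution on $[-N,N]$ with weight $N^{-5/2}$, and adjust. Then $\beta\to\infty$. So $\kappa(W)\to\infty$, by the lower bound of Theorem 3 proved below.

Mixtures of these two families keep $\alpha$ and $\sigma$ fixed. By continuity they give every intermediate value of $\kappa(1)$. ∎

*Proof of Theorem 3*

**The bounds.** By (4) it is enough to take $W=1$. Let $Q$ be the quantile function of $R$. From (7) and (8),

$$\kappa(1)=\int_0^1\min(v,1-v)\,Q'(v)\,dv,\qquad\frac\beta6=\int_0^1v(1-v)\,Q'(v)\,dv .$$

The lower bound follows at once.

Since $g$ is nonincreasing, $Q'$ is nonnegative and nondecreasing. It is therefore a positive mixture of indicators of intervals $(s,1)$. For the upper bound it suffices to show that

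$$\int_s^1\Bigl[\tfrac85v(1-v)-\min(v,1-v)\Bigr]dv\ge0\qquad(0\le s\le1).$$

Put $F(r)=\frac3{10}r^2-\frac8{15}r^3$. The integral equals $F(1-s)$ for $s\ge\frac12$, and $\frac1{60}-F(s)$ for $s\le\frac12$. On $[0,\frac12]$ we have $0\le F\le F(\frac38)=\frac9{640}<\frac1{60}$, as required.

The first family in the proof of Theorem 2 has $\beta\to\ell$, so $\kappa(1)/\beta\to\frac14$.

**Sharpness of the lower bound.** Choose $J$ so that jumps with $|J|\le p^2$ carry a fraction $1-p$ of the variance, and jumps with $1\le|J|\le2$ carry the rest. Then $\beta\ge p$, and $k$ has mass at least $1-p$ on $[-p^2,p^2]$. Let $Z=\sup z$.

With a single type,

$$\psi=k*z+\theta\,k*x_+,\qquad \psi-\theta x=k*z+\theta\,k*(-x)_+ .$$

Both functions are convex. The first is bounded on the left, so it is nondecreasing. The second is bounded on the right, so it is nonincreasing. Using also $z\le|x|$, we get for every $x$

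$$(k*z)(x)\le\psi(0)=(k*z)(0)+\frac{\theta\beta}6\le p^2+pZ+\frac{\theta\beta}6 .$$

As $z$ is nonnegative and 2-Lipschitz, $(k*z)(x)\ge(1-p)z(x)-2p^2$. Therefore

$$(1-2p)Z\le\frac{\theta\beta}6+3p^2 .$$

Since $\kappa(W)\le Z$ and $\beta\ge p$, the ratio $\kappa(W)/\beta$ tends to $\theta/6$ as $p\to0$.

**Uniqueness of $\beta$.** Fix $s>0$. Let $|J|$ be uniform on $[N,2N]$ with probability $N^{-s}$, and otherwise uniform on $[1,2]$. As $N\to\infty$, the moment $\mathbb E|J|^p$ has order $N^{(p-s)_+}$. A product $\prod_p(\mathbb E|J|^p)^{a_p}$ that is comparable to $\kappa(W)$ is comparable to $\beta$. It must therefore satisfy

$$\sum_pa_p(p-s)_+=(3-s)_+-(2-s)_+\qquad\text{for all }s>0 .$$

Comparing corners gives $a_3=1$, $a_2=-1$, and $a_p=0$ otherwise. ∎

*The double-exponential entry*

For double-exponential jumps, lack of memory makes $H$ exponential with mean $\alpha$. Condition the jumps on $|J|\le N$. The original and conditioned walks can be coupled to agree until the first larger jump, so the distributions of $H$ converge as $N\to\infty$. Their means $\sigma/\sqrt2$ converge too.

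Thus $g(x)\to\alpha^{-1}e^{-x/\alpha}$ pointwise, and the medians converge. Fatou's lemma and (8) give $\liminf\kappa(1)\ge\alpha\ln2$. This is the lower bound used in the table.

## Appendix 3: local jump volatility

This appendix proves Theorem 4. The factorization of Appendix 2 is no longer available, so I work directly with the equation $u=\min(|x|,Ku)$. Recall the stationary triple $(i,t,j)$ of current type, jump size and next type.

*The upper bound*

By Lemma 1, $\psi$ is nondecreasing. Since $u\le|x|$,

$$\kappa(W)\le\psi(0)\le\sigma^{-2}\,\mathbb E\int(t-|v|)_+|v|\,dv=\frac\beta3 .$$

*The lower bound*

By (4) it is enough to take $W=1$. Write $\kappa=\kappa(1)$. The idea is to follow an integral of $u$ through one turn. A jump of size $t$ adds at least a multiple of $t^3$ to it near the cash point, and removes $\kappa t^2/2$ at infinity. In the stationary chain the average gain cannot exceed the average loss.

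For $y\ge0$ put $f_i(y)=u_i(-y)\in[0,y]$, and abbreviate $f=f_j$. The equation for $u$ reads

$$f_i(y)=\min\bigl(y,\ \mathbb E[w(y)\mid i]\bigr),\qquad w(y)=\begin{cases}\frac12\bigl(f(y+t)+f(y-t)\bigr),&y\ge t,\\[2pt] \frac12\bigl(f(y+t)+t-y\bigr),&y<t.\end{cases}$$

Let $\hat w=\min(y,w)$. Then $f_i\ge\mathbb E[\hat w\mid i]$. The function $v\mapsto yv-v^2/4$ is increasing and concave on $[0,y]$, and $i$ and $j$ have the same distribution. Jensen's inequality therefore gives, for every $N>M$,

$$\mathbb E\int_0^N\Bigl[y(\hat w-f)-\tfrac14(\hat w^2-f^2)\Bigr]dy\ \le\ 0.\tag{10}$$

Extend $f$ to an odd function, and define

$$\tilde w(y)=\tfrac12\bigl(f(y+t)+f(y-t)\bigr),\qquad \tilde q(y)=\tfrac12\bigl(f(y+t)^2+f(y-t)^2\bigr).$$

Changes of variable give

$$\int_0^N(\tilde q-f^2)\,dy=\frac12\int_N^{N+t}f^2\,dy-\frac12\int_{N-t}^Nf^2\,dy,$$

$$\int_0^Ny(\tilde w-f)\,dy=\frac12\int_N^{N+t}(y-t)f\,dy-\frac12\int_{N-t}^N(y+t)f\,dy .$$

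The first expression tends to 0 as $N\to\infty$, because $f(y)\to\kappa$.

In the second, write $y\mp t=N+(y-N\mp t)$. The part multiplied by $N$ has expectation $-\frac12N\sigma^2\psi'(-N)$, which is exactly zero by Lemma 1. The remaining part tends to $-\kappa t^2/2$.

Now put

$$\Delta=y(\hat w-\tilde w)+\tfrac14(\tilde q-\hat w^2).$$

The integrand in (10) equals $\Delta+y(\tilde w-f)-\frac14(\tilde q-f^2)$. For $y\ge t$ we have $w\le y$, so $\hat w=\tilde w$ and $\Delta\ge0$. Letting $N\to\infty$ in (10) yields

$$\frac{\kappa\sigma^2}2\ \ge\ \mathbb E\int_0^t\Delta(y)\,dy.\tag{11}$$

For $y<t$, put $A=f(t+y)\ge0$ and $s=t-y$. Then $\tilde w\le A/2$ and $\tilde q\ge A^2/2$. So

$$\Delta\ \ge\ y\Bigl(\hat w-\frac A2\Bigr)+\frac{A^2}8-\frac{\hat w^2}4,\qquad\hat w=\min\Bigl(y,\frac{A+s}2\Bigr).$$

If $\hat w=y$, the right side is

$$\frac{y^2}4+\frac{(A-2y)^2}8\ \ge\ \frac{y^2}4 .$$

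Otherwise $y\ge t/3$, and the right side is

$$\frac{ys}2-\frac{s^2}8+\frac{(A-s)^2}{16}\ \ge\ \frac{(t-y)(5y-t)}8 .$$

On $[t/3,t]$ the first of these two bounds is the smaller exactly when $y\le y_0t$, where $y_0=(3+\sqrt2)/7$. Hence

$$\int_0^t\Delta\,dy\ \ge\ t^3\left[\frac{y_0^3}{12}+\frac{(1-y_0)^2}4-\frac{5(1-y_0)^3}{24}\right]>0.044\,t^3>\frac{t^3}{24}.$$

Substituting in (11) gives $\kappa\ge\mathbb Et^3/(12\sigma^2)=\beta/12$. ∎
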